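\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\true}{S^{\star}}
\newcommand{\ve}{\varepsilon}

\title[Optimal spectral recovery by counting walks]
{Optimal spectral recovery of planted sub-structures\\ by counting walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dhara, Gaudio, Mossel and Sandon (2022) proved that a combination of at most two eigenvectors recovers a planted set of linear size down to the information-theoretic threshold, in the planted dense subgraph model, its censored version, and submatrix localization. We give one short, self-contained proof for the three models, with the same algorithms and thresholds. A single count of walks replaces the leave-one-out perturbation theorem and the spectral norm estimates, and no analysis of the maximum likelihood estimator is needed.
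\end{abstract}
\maketitle

\section{Introduction}
Suppose that the entries of a symmetric random matrix follow one law inside an unknown principal submatrix and another law outside it. For submatrices of linear size, Hajek, Wu and Xu \cite{HWX16,HWX17} found the threshold for locating the submatrix exactly when the laws are Bernoulli or Gaussian. Dhara, Gaudio, Mossel and Sandon \cite{DGMS} showed that spectral algorithms with no clean-up step reach these thresholds, and also the threshold of a model with censored edges.

Their proof has three substantial inputs. The first is the entrywise perturbation theorem of Abbe, Fan, Wang and Zhong \cite{AFWZ}, which is proved by a leave-one-out argument. The second is a sharp bound on the spectral norm of the noise. The third is the success of the maximum likelihood estimator, established separately in each model. Later extensions \cite{DGMS-two,PK,GJ} also rest on \cite{AFWZ}, and recent analyses that cover logarithmic degrees \cite{LWW,Zhou} again use leave-one-out arguments.

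A more elementary method expands an eigenvector in a Neumann series and bounds the terms by their moments. It was used by Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY} and developed by Eldridge, Belkin and Wang \cite{EBW} and by Cape, Tang and Priebe \cite{CTP}; see also \cite{TV}. However, the block model results of \cite{EBW,CTP} require degrees at least $(\log n)^{2+c}$ for some $c>0$, whereas the threshold lies at degrees of order $\log n$. This suggests a question.
\begin{quote}
\emph{Is the moment method alone enough to analyze spectral algorithms at the exact recovery threshold?}
\end{quote}

\noindent{\bf Our Contributions.}
\begin{enumerate}
\item We show that it is. One count of walks (Lemma~\ref{lem:walks}) controls both the spectral norm of the noise and the Neumann series, in all three models.
\item We justify the likelihood comparison at the end of the algorithms of \cite{DGMS} directly from Bayes' rule.
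\end{enumerate}
The proof uses only basic linear algebra and probability, chiefly the inequalities of Weyl and Markov. It invokes no result from the papers cited.

\subsection{Model description and objective}
Throughout, $d=\log n$ and $K=\lfloor\rho n\rfloor$, where $\rho\in(0,1)$ is fixed.

\begin{definition}\label{def:models}
Let $\true$ be a uniformly random $K$-subset of $[n]$. Given $\true$, the symmetric $n\times n$ matrix $A$ has independent entries on and above the diagonal. For $i\ne j$, the law of $A_{ij}$ is $P$ if $i,j\in\true$ and $Q$ otherwise.
\begin{itemize}
\item \emph{Planted dense subgraph} (PDS). Fix $a,b\geq0$. The laws $P,Q$ are Bernoulli with means $ad/n$ and $bd/n$. The diagonal is zero.
\item \emph{Submatrix localization} (SL). Fix $a>0$. Here $P=N(ad/n,d/n)$ and $Q=N(0,d/n)$, and the diagonal follows the same rule as the other entries. This is the usual model, with variance $1$ and planted mean $a\sqrt{d/n}$, multiplied by $\sqrt{d/n}$.
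\item \emph{Censored planted dense subgraph} (CPDS). Fix $t>0$ and distinct $p,q\in(0,1)$. Edges are present with probability $p$ inside $\true$ and $q$ elsewhere, and each pair is revealed independently with probability $td/n$. Following \cite{DGMS-censored,DGMS}, we record a revealed edge as $1$, a revealed non-edge as $-y$, and a censored pair as $0$, where
\[
y=\log\frac{1-q}{1-p}\Big/\log\frac pq>0.
\]
The diagonal is zero.
\end{itemize}
\end{definition}

\noindent{\bf Objective.} Given $A$ and the parameters, we seek a set $\hat S$ with $\PR(\hat S=\true)\to1$ as $n\to\infty$.

\subsection{Main results}
For distinct $a,b>0$, put
\[
f(a,b)=a-\tau\log\frac{ea}{\tau},\qquad\text{where }\ \tau=\frac{a-b}{\log a-\log b},
\]
and put $f(a,0)=a$, $f(0,b)=b$ and $f(a,a)=0$. The Chernoff--Hellinger divergence \cite{AS} of $p$ and $q$ is
\[
\Delta_+(p,q)=\max_{0\le s\le1}\big(1-p^sq^{1-s}-(1-p)^s(1-q)^{1-s}\big).
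\]
The following statement combines the three recovery theorems of \cite{DGMS}.

\begin{theorem}\label{thm:main}
Let $\Delta=f(a,b)$ for PDS, $\Delta=a^2/8$ for SL, and $\Delta=t\Delta_+(p,q)$ for CPDS. If $\rho\Delta>1$, then the output $\hat S$ of the spectral algorithm (Algorithm~\ref{alg}) satisfies $\PR(\hat S=\true)\to1$.
\end{theorem}

Exact recovery is impossible when $\rho\Delta<1$, by \cite{HWX16}, \cite{HWX17} and \cite{DGMS} respectively. These converses are separate results, which we neither use nor reprove.

\subsection{Proof ideas}
As in \cite{DGMS}, the algorithm forms a combination of eigenvectors that imitates $A\one_{\true}$, and a Chernoff bound shows that the entries of $A\one_{\true}$ separate $\true$ from its complement. The difficulty is to prove the entrywise approximation $u\approx Au^\star/\lambda^\star$, discovered in \cite{AFWZ}, for an eigenvector $u$ of $A$ and the corresponding eigenpair $(\lambda^\star,u^\star)$ of the signal.

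Let $W$ be the noise. The Neumann series expresses $u$, up to a small error, as $\sum_{k\ge0}(W/\lambda)^ku^\star$, where $|\lambda|$ has order $d$. The terms $k=0,1$ form the approximation that we want. So it is enough to show that $\|W^ku^\star\|_\infty\le(o(d))^k\|u^\star\|_\infty$ for $k\ge2$, and no sharp estimate is required.

The relevant moment is a sum over families of walks with about $d$ steps in total. Each step contributes a factor $O(d)$, which falls just short. The saving comes from one observation: \emph{if a step reuses an edge, then naming that directed edge also determines the preceding step.} These two steps together contribute $O(d)$ instead of $O(d^2)$. Since the noise is centered, edges must be reused, and for $k\geq 2$ a constant fraction of the steps can be paired at this reduced cost.

\subsection{Discussion and future work}
In the two graph models, our entrywise error is $O(n^{-1/2}(\log n)^{-1/8})$, compared with $O(n^{-1/2}/\log\log n)$ in \cite{DGMS}. For SL the error bound in \cite{DGMS} is smaller than ours, but any error $o(n^{-1/2})$ gives Theorem~\ref{thm:main}. We have not optimized the exponent $1/8$. It would be interesting to see how far a finer count reaches when $K=o(n)$.

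\medskip
\noindent{\bf Organization.} Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:analysis} proves Theorem~\ref{thm:main} from a bound on powers of the noise, and Section~\ref{sec:walks} proves that bound.

\medskip
\noindent{\bf Notation.} We write $\one_S$ for the indicator vector of $S$ and $\one$ for $\one_{[n]}$. The Euclidean and spectral norms are both denoted $\|\cdot\|_2$. Eigenvectors have unit length. Constants depend only on the model parameters, $n$ is sufficiently large, and ``with high probability'' means with probability $1-o(1)$.

\section{Main Algorithm}\label{sec:alg}
In all three models, write the means of $P$ and $Q$ as $ad/n$ and $bd/n$. Thus $b=0$ for SL, while $a=t(p-y(1-p))$ and $b=t(q-y(1-q))$ for CPDS. Under the hypothesis of Theorem~\ref{thm:main} we have $a\neq b$, which we assume from now on. The signal and the noise are
\[
A^\star=\frac dn\Big(b\,\one\one^{\top}+(a-b)\one_{\true}\one_{\true}^{\top}\Big),\qquad W=A-A^\star .
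\]
The rank $r$ of $A^\star$ is $1$ if $b=0$ and $2$ otherwise, and in both cases its range contains $\one_{\true}$. Let $(\lambda_l^\star,u_l^\star)_{l\le r}$ be its eigenpairs with nonzero eigenvalue, listed in decreasing order and oriented so that $\langle u_l^\star,\one\rangle\geq0$. Define weights by
\begin{equation}\label{eq:weights}
c_l=\lambda_l^\star\langle u_l^\star,\one_{\true}\rangle,\qquad\text{so that}\qquad
\sum_{l\le r}c_l\frac{u_l^\star}{\lambda_l^\star}=\one_{\true}.
\end{equation}
Relabeling the vertices does not change the weights, so they can be computed with $[K]$ in place of $\true$.

\begin{algo}[Spectral recovery \cite{DGMS}]\label{alg}\leavevmode

\noindent\emph{Input:} the matrix $A$ and the parameters. \emph{Output:} an estimate $\hat S$.
\begin{enumerate}
\item Find the $r$ eigenpairs $(\lambda_l,u_l)$ of $A$ with largest $|\lambda_l|$, listed in decreasing order of $\lambda_l$.
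\item For each choice of signs $s_l\in\{-1,1\}$, form the candidate set consisting of the indices of the $K$ largest entries of $\sum_{l\le r}s_lc_lu_l$.
\item Return a candidate of largest likelihood.
\end{enumerate}
Ties are broken by any fixed rule.
\end{algo}

\begin{remark}
Up to a common positive factor in the weights, this is the algorithm of \cite{DGMS} in each model, with two conventions made explicit. When $b=0$, only one eigenvector is used. When $b(a-b)<0$, the matrix $A^\star$ has a negative eigenvalue, so its ``top'' eigenvalues must be chosen by absolute value for the weights to be defined.
\end{remark}

\section{Analyzing the spectral algorithm}\label{sec:analysis}
The candidates do not depend on how the $u_l$ are oriented, so we choose $\langle u_l,\one\rangle\ge0$. In all lemmas and their proofs we condition on $\true$. The theorem follows from two of them.

\begin{lemma}\label{lem:entrywise}
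With high probability, for each $l\le r$,
\[
\Big\|u_l-\frac{Au_l^\star}{\lambda_l^\star}\Big\|_\infty=O\big(d^{-1/8}n^{-1/2}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:gap}
Let $X=A\one_{\true}$ and let $\sigma$ be the sign of $a-b$. If $\rho\Delta>1$, there is a constant $\delta>0$ such that, with high probability,
\[
\min_{i\in\true}\sigma X_i-\max_{i\notin\true}\sigma X_i\ge\delta d .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=\sum_lc_lu_l$. Since $|c_l|=O(d\sqrt n)$, Lemma~\ref{lem:entrywise} and \eqref{eq:weights} give $\|z-X\|_\infty=o(d)$ with high probability. By Lemma~\ref{lem:gap}, the candidate $\tilde S$ formed from $\sigma z$ therefore equals $\true$ with high probability.

Both $\tilde S$ and $\hat S$ are functions of $A$ and the parameters alone, and the likelihood of $\hat S$ is always at least that of $\tilde S$. The prior is uniform, so posterior probabilities are proportional to likelihoods. Hence $\PR(\hat S=\true\mid A)\ge\PR(\tilde S=\true\mid A)$, and taking expectations completes the proof.
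\end{proof}

The proof of Lemma~\ref{lem:entrywise} uses one fact about the signal and one about the noise.

\begin{lemma}\label{lem:signal}
The ratios $\lambda_l^\star/d$, $l\le r$, converge to distinct nonzero limits. Moreover, $\|u_l^\star\|_\infty=O(n^{-1/2})$ and $\langle u_l^\star,\one\rangle=\Omega(\sqrt n)$.
\end{lemma}

\begin{lemma}\label{lem:noise}
There is a constant $C$ such that the following holds with $\ve=Cd^{-1/8}$. For any deterministic $x\in\mathbb R^n$, with probability at least $1-(d+1)/n$,
\[
\|W\|_2\le\ve d,\qquad \|Wx\|_\infty\le Cd\|x\|_\infty,\qquad
\|W^kx\|_\infty\le(\ve d)^k\|x\|_\infty\quad\text{for all }k\ge2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entrywise}]
Work on the event that the bounds of Lemma~\ref{lem:noise} hold for $x=u_j^\star$, $j\le r$. By Weyl's inequality, the ordered eigenvalues of $A$ and $A^\star$ differ by at most $\|W\|_2\le\ve d$. In view of Lemma~\ref{lem:signal}, this gives $|\lambda_l-\lambda_l^\star|\le\ve d$, so $\lambda_l^\star/\lambda_l=1+O(\ve)$ and
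\[
\|(A^\star-\lambda_l^\star I)u_l\|_2=\|(\lambda_l-\lambda_l^\star)u_l-Wu_l\|_2\le2\ve d .
\]
Every other eigenvalue of $A^\star$, including $0$, is at distance $\Omega(d)$ from $\lambda_l^\star$. So the component of $u_l$ orthogonal to $u_l^\star$ has length $O(\ve)$, and $u_l$ is within $O(\ve)$ of $u_l^\star$ or of $-u_l^\star$. The latter would force $\langle u_l,\one\rangle<0$. Thus $\|u_l-u_l^\star\|_2=O(\ve)$, and the eigenvalue equation reads
\begin{equation}\label{eq:eigen}
\Big(I-\frac W{\lambda_l}\Big)u_l=\frac{A^\star u_l}{\lambda_l}
=\sum_{j\le r}\frac{\lambda_j^\star}{\lambda_l}\langle u_j^\star,u_l\rangle u_j^\star
=u_l^\star+\sum_{j\le r}\xi_ju_j^\star
\end{equation}
for some scalars $\xi_j=O(\ve)$.

Let $R=(I-W/\lambda_l)^{-1}=\sum_{k\ge0}(W/\lambda_l)^k$; the series converges because $\|W/\lambda_l\|_2=O(\ve)$. For each $j\le r$, Lemmas~\ref{lem:signal} and~\ref{lem:noise} give $\|Wu_j^\star/\lambda_l\|_\infty=O(n^{-1/2})$ and
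\[
\Big\|Ru_j^\star-u_j^\star-\frac{Wu_j^\star}{\lambda_l}\Big\|_\infty
\le\sum_{k\ge2}\Big(\frac{\ve d}{|\lambda_l|}\Big)^k\|u_j^\star\|_\infty=O(\ve^2n^{-1/2}).
\]
In particular, $\|Ru_j^\star\|_\infty=O(n^{-1/2})$. Applying $R$ to \eqref{eq:eigen}, we get
\[
\Big\|u_l-u_l^\star-\frac{Wu_l^\star}{\lambda_l}\Big\|_\infty=O(\ve n^{-1/2}).
\]
Replacing $\lambda_l$ by $\lambda_l^\star$ costs another $O(\ve n^{-1/2})$, and $u_l^\star+Wu_l^\star/\lambda_l^\star=Au_l^\star/\lambda_l^\star$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
If $b=0$, then $\lambda_1^\star=adK/n$ and $u_1^\star=\one_{\true}/\sqrt K$, and we are done. Otherwise the range of $A^\star$ has the orthonormal basis $\one_{\true}/\sqrt K$, $(\one-\one_{\true})/\sqrt{n-K}$, which gives the bound on $\|u_l^\star\|_\infty$. In this basis, $A^\star/d$ and $\one/\sqrt n$ converge to
\[
B=\begin{pmatrix}\rho a&\sqrt{\rho(1-\rho)}\,b\\ \sqrt{\rho(1-\rho)}\,b&(1-\rho)b\end{pmatrix}
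\qquad\text{and}\qquad
g=\begin{pmatrix}\sqrt\rho\\ \sqrt{1-\rho}\end{pmatrix}.
\]
We have $\det B=\rho(1-\rho)b(a-b)\ne0$. Also, $B$ multiplies the two coordinates of $g$ by the different numbers $\rho a+(1-\rho)b$ and $b$, so $g$ is not an eigenvector. Hence the eigenvalues of $B$ are distinct, and neither eigenvector is orthogonal to $g$. The lemma follows by continuity of simple eigenpairs.
\end{proof}

Lemma~\ref{lem:gap} is the standard Chernoff bound for a likelihood ratio test (compare \cite{HWX17,DGMS}). We include the calculation.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Set aside, for now, the PDS model with $ab=0$. In all other cases, the log-likelihood ratio of $P$ to $Q$ is an affine function $\Lambda(x)=\beta x+\gamma$ on their common support, with $\gamma=o(1)$. For fixed $s\in[0,1]$, direct computation gives
\[
\E_Qe^{s\Lambda}=\E_Pe^{-(1-s)\Lambda}=\exp\big(-(D(s)+o(1))\,d/n\big),
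\]
with the following values:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
&\beta&\gamma&D(s)\\ \hline
\text{PDS}&\log(a/b)-\gamma&\log\frac{1-ad/n}{1-bd/n}&sa+(1-s)b-a^sb^{1-s}\\
\text{SL}&a&-a^2d/(2n)&s(1-s)a^2/2\\
\text{CPDS}&\log(p/q)&0&t\big(1-p^sq^{1-s}-(1-p)^s(1-q)^{1-s}\big)
\end{array}
\]
In each row, $\beta$ converges to a nonzero limit of sign $\sigma$, and $\max_sD(s)=\Delta$. For PDS, the maximum is attained where $a^sb^{1-s}=\tau$; at that point $(1-s)(a-b)=\tau\log(a/\tau)$, so $D(s)=f(a,b)$.

Fix a maximizing $s$ and a constant $0<\eta<\rho\Delta-1$. The variable $Y_i=\beta X_i+K\gamma=\sum_{j\in\true}\Lambda(A_{ij})$ is a sum of $K$ independent terms. Apart from a possible zero diagonal entry, which contributes $\gamma=o(1)$, these $A_{ij}$ have law $P$ if $i\in\true$ and law $Q$ if $i\notin\true$. Markov's inequality, applied to $e^{-(1-s)Y_i}$ and to $e^{sY_i}$, gives
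\[
\PR(Y_i\le\eta d)\le n^{\eta-\rho\Delta+o(1)}\quad(i\in\true),\qquad
\PR(Y_i\ge-\eta d)\le n^{\eta-\rho\Delta+o(1)}\quad(i\notin\true).
\]
Both bounds are $o(1/n)$. By a union bound, the gap in the lemma is at least $2\eta d/|\beta|$ with high probability.

In the PDS model with $ab=0$, we have $X_i=0$ outside $\true$ if $b=0$, and inside $\true$ if $a=0$. On the other side, $X_i$ is binomial with mean $(\rho\Delta+o(1))d$, so for $s>0$,
\[
\PR(X_i\le\delta d)\le e^{s\delta d}\,\E e^{-sX_i}\le n^{s\delta-(1-e^{-s})\rho\Delta+o(1)} .
\]
This is $o(1/n)$ if we take $s$ large and then $\delta$ small, and a union bound applies again.
\end{proof}

\section{Analyzing powers of the noise}\label{sec:walks}
It remains to prove Lemma~\ref{lem:noise}. The entries of $W$ are independent up to symmetry, and those off the diagonal have mean zero. Moreover, for some constant $L$ and all $i,j$,
\begin{equation}\label{eq:moments}
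\E|W_{ij}|^\nu\le L^\nu\,d/n\qquad(2\le\nu\le3d),
\end{equation}
and consequently $\E|W_{ij}|\le L$. In the graph models, \eqref{eq:moments} holds because the entries are bounded and have second moment $O(d/n)$. In SL it holds because $\E|W_{ij}|^\nu\le(\nu d/n)^{\nu/2}\le\nu d/n$.

The next lemma is the heart of the proof. The expansion into walks is classical \cite{FK,EKYY}; the additional ingredient is the pairing of steps.

\begin{lemma}\label{lem:walks}
Let $k,h$ be positive integers with $m=kh\in[d,3d]$, and let $x$ be deterministic with $\|x\|_\infty\le1$. Put $M_1=60Ld$, and $M_k=60Ld^{7/8}$ for $k\ge2$. Then, for every $i\in[n]$,
\[
\Big|\E\big[\big((W^kx)_i\big)^h\big]\Big|\le M_k^{\,m}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Assume $\|x\|_\infty=1$. For each $1\le k\le d$, choose an even $h$ with $m=kh\in[d,3d]$. By Lemma~\ref{lem:walks} and Markov's inequality,
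\[
\PR\big(|(W^kx)_i|>(e^2M_k)^k\big)\le e^{-2m}\le n^{-2}.
\]
So, except with probability $d/n$, we have $\|W^kx\|_\infty\le(e^2M_k)^k$ for all $k\le d$.

Next apply Lemma~\ref{lem:walks} with $h=1$, an even $k=m\in[d,3d]$, and the $i$th coordinate vector. Summing over $i$ gives $\E\|W\|_2^m\le\E\operatorname{tr}W^m\le nM_2^m$. So $\|W\|_2\le e^2M_2$ except with probability $1/n$. On this event, for all $k>d$,
\[
\|W^kx\|_\infty\le\sqrt n\,\|W\|_2^k\le(e^3M_2)^k .
\]
The lemma follows with $C=60e^3L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walks}]
Expand $((W^kx)_i)^h$ as a sum over $h$-tuples of walks of length $k$, each starting at $i$, in the complete graph on $[n]$ with loops. A tuple contributes the product of the entries of $W$ along its steps and the entries of $x$ at its $h$ endpoints. List its $m$ steps in order, one walk after another. Call a step \emph{new} if it is not a loop and no earlier step uses the same undirected edge. Give a new step weight $d/n$ and any other step weight $1$. The weight of a sequence of steps is the product of their weights.

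Call a tuple \emph{admissible} if it uses no non-loop edge exactly once. Other tuples have expected contribution zero. By \eqref{eq:moments}, the expected contribution of an admissible tuple is, in absolute value, at most $L^m$ times its weight. We therefore bound the total weight of admissible tuples.

\smallskip
\noindent\emph{One step has total weight at most $2m$.} Fix all earlier steps. The next step has at most $n$ choices that are new, and at most $m$ others, namely the loop and the edges already used. Their total weight is at most $d+m\le2m$. This gives the bound $(2Lm)^m$, which settles the case $k=1$.

\smallskip
Now let $k\ge2$. Call a step \emph{inner} if it is not the first of its walk. An inner step is \emph{free} if it is new and its edge does not contain $i$. All other inner steps are \emph{tied}.

\smallskip
\noindent\emph{A tied step and its predecessor together have total weight at most $10m$.} Fix all steps before the pair $u\to v\to w$, and sum over the $(v,w)$ for which $v\to w$ is tied. At least one of five cases occurs:
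\[
v=i,\qquad w=i,\qquad w=v,\qquad w=u,\qquad\text{or $\{v,w\}$ was used before the pair.}
\]
In each of the first four cases, one step is determined and has weight at most $1$, while the choices for the other have total weight at most $2m$. In the last case there are at most $2m$ choices of the directed edge $(v,w)$, and each determines both steps.

\smallskip
\noindent\emph{An admissible tuple has at least $m/4$ tied steps.} The edge of a free step must be used again later. That later step is inner, because the edge does not contain $i$, and it is tied, because it is not new. Distinct free steps use distinct edges. So at least half of the $h(k-1)\ge m/2$ inner steps are tied.

\smallskip
By taking the more common parity of their positions, we find in each admissible tuple a set $T\subset[m]$ of at least $m/8$ positions of tied steps, no two of them consecutive. There are at most $2^m$ possible sets $T$. Fix one, and join each step in $T$ to its predecessor. This divides the list into $m-|T|\le7m/8$ blocks of one or two steps. Whatever precedes a block, its permitted choices have total weight at most $10m$. Summing over the blocks from last to first, and then over $T$, we obtain
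\[
\Big|\E\big[\big((W^kx)_i\big)^h\big]\Big|\le L^m\,2^m(10m)^{7m/8}\le\big(60Ld^{7/8}\big)^m.\qedhere
\]
\end{proof}

\end{document}
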